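# Sharp Worst-Case Accuracy of Deterministic Learning and a Diophantine Dichotomy for Synchronized Robots with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deterministic learning control, each robot follows a leader with an adaptive neural controller and stores the time average of its weights as a model of its dynamics. The usual error bounds contain an excitation level that deteriorates as the network is refined. This paper determines the worst-case accuracy of the stored model without using that level. The robots are smooth Euler–Lagrange systems with unknown, uniformly bounded mass matrices. The leader is linear and neutrally stable, and the feedback gain is any positive number. The adaptation gain must dominate the squared norm of the ideal weights, and the leakage rate must dominate the squared approximation error. We bound the mean-square error on the leader's orbit by an effective gain times an explicit function of the leakage rate, the training time and the leader's harmonics. If the required torque is not identically zero, specially built two-neuron networks attain this function up to a constant. For a family of Gaussian lattice networks with power-law tuning, learning can be achieved exactly when the leader's frequencies are Diophantine. Otherwise, along a sequence of refinements, the tracking error and the long-run stored model both tend to zero. A least-squares storage rule removes the arithmetic condition.

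## I. INTRODUCTION

Robots working underwater or in space seldom have reliable dynamic models. Deterministic learning [2] offers to obtain one during operation. A radial basis function (RBF) network is adapted while the robot follows a recurrent reference, and its weights are then averaged and stored. The method was applied to manipulator networks in [3]. Jandaghi et al. [1] extended it to unknown mass matrices, with the aim of also avoiding large feedback gains.

One basic question remains: does the stored model become accurate when the network is refined? The standard argument uses persistent excitation (PE) of the neurons near the orbit [2], [4]. It bounds the learning error by a constant times the approximation error and the leakage. That constant depends on the PE level [5], which falls as the centers become denser [6], so the product need not be small. The argument in [1] also assumes that the network input stays in a compact set. It treats the leader as periodic, although imaginary eigenvalues allow quasi-periodic motion.

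Related work does not settle the question. In [7], PE is replaced by a lower bound on a finite-time Gram matrix, which again depends on the network. The kernel results in [8] assume a form of PE. Those in [9] need none, but concern the time-varying input along the trajectory rather than a stored model. The closest ideas are the dimension-free forgetting bounds for cyclic sequences of noiseless linear regressions [10], [11], where small residuals limit the drift of the weights during a cycle. That setting has no plant and no quasi-periodicity. It is also known that leakage erases weights in regions that are not being visited [12].

This paper analyzes the controller of [1] without modification. Under the assumptions in Sections II-C and III-B, it makes four contributions.

1. **An accuracy bound without PE (Theorem 1).** It holds for every positive feedback gain. An admissible network enters only through its effective adaptation gain, and confinement to a compact set is proved.
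2. **A matching lower bound (Theorem 2).** For every robot and leader with a nonzero required torque, the dependence on leakage and training time is sharp at fixed gain. The extremal networks are smooth but not Gaussian.
3. **A dichotomy for Gaussian networks (Theorem 3).** Within a family of power-law tunings, synchronization always succeeds. Learning a nonzero torque is possible if and only if the leader is Diophantine, which includes all periodic leaders.
4. **A storage rule for all leaders (Theorem 4).** In the long run, a least-squares fit achieves the periodic rate with no condition on the frequencies.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Notation and Harmonic Analysis

The symbol $|\cdot|$ denotes the Euclidean or operator norm, except that $|k|=\max_j|k_j|$ for $k\in\mathbb Z^d$. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its probability measure, and $\|\cdot\|$ is the corresponding $L^2$ norm. We write $f\lesssim g$ for $f\le cg$, and $f\asymp g$ when the reverse inequality also holds. Three classical facts are used.

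**(F1)** Jackson's theorem [13]. If $F$ has $C^s(\mathbb T^d)$ norm at most $A$, then for every integer $J\ge1$ there is a trigonometric polynomial $P$ with frequencies $|k|\le J$ and $\sup|F-P|\lesssim AJ^{-s}$.

**(F2)** The mean value theorem of [14]. If finitely many real numbers $\nu_l$ are separated by at least $1/Z$, then the mean of $|\sum_l c_le^{\mathrm i\nu_lt}|^2$ over any interval of length at least $4\pi Z$ lies between $\frac12\sum|c_l|^2$ and $\frac32\sum|c_l|^2$.

**(F3)** Weyl's theorem. If $\omega\in\mathbb R^d$ has rationally independent entries, the mean of $f(\omega t)$ over an interval of length $T$ tends to $\int_{\mathbb T^d}f$ as $T\to\infty$. The convergence is uniform in the position of the interval and for $f$ in compact subsets of $C(\mathbb T^d)$.

### B. Radial Basis Function Networks

A network is a map $S:\mathbb R^{D}\to\mathbb R^{n\times N}$ with $D=4n$. Its output for weights $W\in\mathbb R^N$ is $S(\chi)W$. A separate network for each joint, as in [1], corresponds to a block-diagonal $S$.

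The *Gaussian lattice network* of width $\eta$ on a ball $\Omega^+$ is
$$S(\chi)W=\sum_{\xi\in\eta^2\mathbb Z^D\cap\Omega^+}w_\xi\,s_\xi(\chi),\qquad s_\xi(\chi)=e^{-|\chi-\xi|^2/\eta^2},\quad w_\xi\in\mathbb R^n.\tag{1}$$

### C. Problem Statement

Each robot has its own dynamics
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad q\in\mathbb R^n.\tag{2}$$
The robot index is omitted except in the first layer. The leader is $\dot x_0=A_0x_0$ with $x_0=\operatorname{col}(q_0,\dot q_0)$.

**Assumption 1.** The unknown functions $M,C,g$ are $C^\infty$. The matrix $M$ is symmetric with $m_1I\preceq M\preceq m_2I$ and $m_1>0$, and $\dot M-2C$ is skew-symmetric.

**Assumption 2.** $A_0$ is diagonalizable with eigenvalues on the imaginary axis, and $x_0$ is not constant.

**Assumption 3.** The communication digraph contains a spanning tree rooted at the leader.

Write $x_0(t)=\sum_le^{\mathrm i\nu_lt}v_l$ with distinct $\nu_l$ and nonzero eigenvectors $v_l$. Let $\omega_1,\dots,\omega_d$ be a basis of the additive group generated by the $\nu_l$. Then $\nu_l=k_l\cdot\omega$, where the $k_l$ generate $\mathbb Z^d$, and
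$$x_0(t)=Y(\omega t),\qquad Y(\theta)=\sum_le^{\mathrm ik_l\cdot\theta}v_l .$$
Since the $v_l$ are independent, $Y$ is a smooth embedding of $\mathbb T^d$. So is the map $X:\mathbb T^d\to\mathbb R^D$ defined by
$$X(\omega t)=\operatorname{col}(q_0,\dot q_0,\dot q_0,\ddot q_0)(t).$$
The leader is periodic exactly when $d=1$.

The function to be learned is
$$H(\chi)=M(q)\ddot q_r+C(q,\dot q)\dot q_r+g(q),\qquad \chi=\operatorname{col}(q,\dot q,\dot q_r,\ddot q_r).$$
Thus $H\circ X$ is the torque needed to follow the leader. Our objective is to determine, for the stored weights, the size of
$$\mathcal E(W)=\|(H-SW)\circ X\|.$$
By (F3), this is the root-mean-square model error along the leader's motion.

The answer involves the quantities
$$Z_k=|k\cdot\omega|+\frac1{|k\cdot\omega|},\qquad \Phi_s(\delta)=\max_{k\in\mathbb Z^d\setminus\{0\}}\min\{|k|^{-s},\ \delta Z_k\},\tag{3}$$
where $s\ge1$ is an integer. Note that $\min\{1,2\delta\}\le\Phi_s(\delta)\le1$, and $\Phi_s(\delta)\to0$ as $\delta\to0$.

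The leader is *Diophantine with exponent $\kappa$* if $Z_k\lesssim|k|^\kappa$ for all $k\ne0$. Periodic leaders have exponent $1$. For $d\ge2$, almost every $\omega$ has every exponent $\kappa>d-1$.

## III. DISTRIBUTED ADAPTIVE CONTROL AND LEARNING

### A. First Layer: Estimation of the Leader

With adjacency weights $a_{ij}$ and gains $\beta_1,\beta_2>0$, robot $i$ runs
$$\dot{\hat x}_i=\hat A_i\hat x_i+\beta_1\sum_ja_{ij}(\hat x_j-\hat x_i),\qquad \dot{\hat A}_i=\beta_2\sum_ja_{ij}(\hat A_j-\hat A_i),$$
where $\hat x_0=x_0$ and $\hat A_0=A_0$. Under Assumptions 2 and 3, $\hat x_i-x_0$ and $\hat A_i-A_0$ decay exponentially [15], [1, Thm. 1]. Differentiating the error equations shows that their time derivatives do too.

Let $\hat q$ be a robot's estimate of $q_0$. For $\lambda>0$, set
$$\dot q_r=\dot{\hat q}-\lambda(q-\hat q),\qquad r=\dot q-\dot q_r,\qquad e=q-q_0 .$$
With $\zeta=(\frac{d}{dt}+\lambda)(\hat q-q_0)$, this gives
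$$\dot e=-\lambda e+r+\zeta,\qquad \chi-X(\omega t)=\operatorname{col}(e,\ \dot e,\ \zeta-\lambda e,\ \dot\zeta-\lambda\dot e).\tag{4}$$
Fix $b>0$ such that $|\zeta(t)|+|\dot\zeta(t)|\le b\exp(-t/b)$ and $|e(0)|,|r(0)|\le b$.

### B. Second Layer: Decentralized Learning Control

For $K,\Gamma>0$ and $\sigma\ge0$, the controller and storage rule of [1] are
$$\tau=S(\chi)\hat W-Kr,\qquad \dot{\hat W}=-\Gamma\big(S(\chi)^Tr+\sigma\hat W\big),\qquad \hat W(0)=0,\tag{5}$$
$$\bar W_I=\frac1{|I|}\int_I\hat W(t)\,dt,\tag{6}$$
where $I\subset[0,\infty)$ is an interval. We call $\mu=\Gamma\sigma$ the *leakage rate*.

The *data* are the robot, the leader, $K$, $\lambda$, $b$ and $s$. Unless stated otherwise, implied constants depend only on the data.

Put $a_0=\min\{1,K/m_2\}$ and $V_1=\frac12(m_2b^2+1)+\frac{1+1/K}{2a_0}$. As long as $r^TMr\le2V_1$, equation (4) keeps $\chi$ in a bounded set determined by the data. Fix a closed ball $\Omega$ whose interior contains this set and $X(\mathbb T^d)$. This ball is chosen before the network.

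**Definition 1.** A network and its tuning are *admissible* if $S\in C^s(\Omega)$ and, for some $W^*$ and $\varepsilon\ge0$,
$$\sup_\Omega|H-SW^*|\le\varepsilon,\qquad |W^*|^2\le\Gamma,\qquad \varepsilon^2\le\mu\le1 .$$
If $L$ bounds $S$ and its partial derivatives up to order $s$ on $\Omega$, the *effective gain* is $G=1+\Gamma L^2$.

The number of neurons is unrestricted, and they may be linearly dependent. Define
$$\tilde W=\hat W-W^*,\qquad F(t,\theta)=S(X(\theta))\tilde W(t),\qquad z=|r|+|e|+|\zeta|+|\dot\zeta|+\sqrt\mu .$$

**Lemma 1.** Under Assumptions 1–3, every admissible closed loop has a solution for all $t\ge0$. It satisfies $\chi\in\Omega$, $|\hat W|+|\tilde W|\lesssim\sqrt\Gamma$ and $|\chi-X(\omega t)|\lesssim z\lesssim1$. Moreover, for every interval $I$,
$$\int_Iz^2\,dt\lesssim1+\mu|I|,\tag{7}$$
$$\|F(t,\cdot)\|_{C^s}\lesssim G,\qquad |\partial_tF|\lesssim Gz,\tag{8}$$
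$$F(t,\omega t)=\tfrac{d}{dt}(Mr)+R(t),\qquad |R|\lesssim Gz .\tag{9}$$

**Proof.** The error equation is
$$M\dot r+Cr+Kr=S(\chi)\tilde W-(H-SW^*)(\chi).\tag{10}$$
Take the usual function $V=\frac12r^TMr+|\tilde W|^2/(2\Gamma)$ [16], [1]. While $\chi\in\Omega$, skew-symmetry and Young's inequality give
$$\dot V\le-\frac K2|r|^2-\frac\sigma2|\tilde W|^2+B\le-a_0\mu V+B,\qquad B=\frac{\varepsilon^2}{2K}+\frac\sigma2|W^*|^2 .\tag{11}$$
Admissibility gives $B\le\frac12(1+1/K)\mu$ and $V(0)\le\frac12(m_2b^2+1)$. Hence $V\le V_1$. The input therefore never reaches $\partial\Omega$, the solution is global, and the pointwise bounds follow.

Integrating (11) bounds $\int_I|r|^2$ as in (7). The inequality $\frac{d}{dt}|e|^2\le-\lambda|e|^2+|r+\zeta|^2/\lambda$ then bounds $\int_I|e|^2$, which proves (7). The bounds (8) follow from (5) and $L\sqrt\Gamma\le G$. Finally, (10) gives (9) with
$$R=(C-\dot M)r+Kr+(H-SW^*)(\chi)+\big(S(X(\omega t))-S(\chi)\big)\tilde W.\qquad\blacksquare$$

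### C. Accuracy of the Stored Network

**Theorem 1.** Under Assumptions 1–3, for every admissible network and every interval $I$ of length $T$,
$$\mathcal E(\bar W_I)\le\Big(\frac1T\int_I\mathcal E(\hat W(t))^2dt\Big)^{1/2}\lesssim G\,\Phi_s(\delta),\qquad \delta=\sqrt{\mu+1/T}.$$

**Proof.** The first inequality follows from convexity. For the second, fix an integer $J\ge1$ and set
$$Z=\max_{0<|k|\le2J}Z_k,\qquad \ell=12\pi Z,\qquad \bar z(t)^2=\frac1\ell\int_t^{t+\ell}z^2 .$$
The numbers $k\cdot\omega$ with $|k|\le J$ are bounded by $Z$ and separated by at least $1/Z$.

Fix $t$. By (F1) and (8), there is a trigonometric polynomial $P$ with frequencies $|k|\le J$ and $\sup|F(t,\cdot)-P|\lesssim GJ^{-s}$. For $0\le v\le\ell$, put $Q(v)=P(\omega(t+v))$ and $\varphi(v)=\sin^2(\pi v/\ell)$. Applying (F2) to $[0,\ell]$ and to its middle third gives
$$\|P\|^2\lesssim\frac1\ell\int_0^\ell\varphi|Q|^2,\qquad \frac1\ell\int_0^\ell|Q|^2\lesssim\|P\|^2,\qquad \frac1\ell\int_0^\ell|(\varphi Q)'|^2\lesssim Z^2\|P\|^2 .\tag{12}$$

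By (8), $|F(t+v,\theta)-F(t,\theta)|\lesssim G\ell\bar z(t)$ for all $\theta$. Combining this with (9),
$$Q(v)=\tfrac{d}{dv}(Mr)(t+v)+R(t+v)+O\big(G\ell\bar z(t)+GJ^{-s}\big).$$
Take the inner product with $\varphi Q/\ell$ and integrate over $[0,\ell]$. Integrate the first term on the right by parts, which produces no boundary terms. Cauchy–Schwarz and (12) yield
$$\|P\|^2\lesssim\|P\|\,G\big(Z\bar z(t)+J^{-s}\big).$$
Therefore $\|F(t,\cdot)\|\lesssim G(Z\bar z(t)+J^{-s})$.

Applying (7) to translates of $I$ shows that the mean of $\bar z^2$ over $I$ is $\lesssim\delta^2$. Since $\mathcal E(\hat W(t))\le\|F(t,\cdot)\|+\varepsilon$ and $\varepsilon\le\Phi_s(\delta)$, we obtain
$$\Big(\frac1T\int_I\mathcal E(\hat W)^2\Big)^{1/2}\lesssim G\big(Z\delta+J^{-s}\big)+\Phi_s(\delta).$$

It remains to choose $J$. If $\Phi_s(\delta)\ge2^{-s}$, the theorem already follows from (8). Otherwise, let $J$ be the largest integer with $(2J)^{-s}>\Phi_s(\delta)$. Then (3) forces $\delta Z_k\le\Phi_s(\delta)$ for $0<|k|\le2J$, and maximality gives $J^{-s}\le4^s\Phi_s(\delta)$. $\blacksquare$

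**Theorem 2.** Let Assumptions 1–3 hold, let $H\circ X\not\equiv0$, and fix $\Gamma\ge2n$. There are constants $L_0,c>0$, depending only on the data and $\Gamma$, with the following property.

Let $\mu\in[0,1]$ and $T\in(0,\infty]$ satisfy $\delta=\sqrt{\mu+1/T}>0$. Then there is a network with two neurons per joint, admissible with $\varepsilon=0$ and $L=L_0$, such that
$$\mathcal E(W)\ge c\,\Phi_s(\delta)$$
for every $W$ in the closed convex hull of $\{\hat W(t):0\le t<T\}$. In particular, this holds for $\bar W_I$ whenever $I\subset[0,T)$.

**Proof.** Constants in this proof may depend on $\Gamma$. Since $\Phi_s(1)=1$, we may replace $\delta$ by $\min\{\delta,1\}$. Fix any $k\ne0$ and put
$$\nu=k\cdot\omega,\qquad h=\gamma\min\{|k|^{-s},\delta Z_k\},$$
where $\gamma\in(0,\frac12]$ will be chosen later. No implied constant depends on $\gamma$ or $k$. We construct a network with $\mathcal E(W)\gtrsim h$. Choosing the maximizer in (3) then proves the theorem.

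*Step 1: The network.* Define the linear map
$$\Pi\chi=(A_0+\lambda I)^{-1}\operatorname{col}(\dot q_r+\lambda q,\ \ddot q_r+\lambda\dot q).$$
Then $\Pi X=Y$. A tubular neighborhood of $Y(\mathbb T^d)$ provides a smooth function $\phi_k$ with $\phi_k(Y(\theta))=\cos k\cdot\theta$ and $|\phi_k|\le1$, whose derivatives of order $l\le s$ are $O(|k|^l)$. Set $\psi(\chi)=h\phi_k(\Pi\chi)$, and give joint $i$ the neurons
$$H_i(\chi)\big(1-\psi(\chi)\big)\qquad\text{and}\qquad H_i(\chi)\psi(\chi).$$
The weights $W^*=(1,\dots,1)$ reproduce $H$ exactly, and $|W^*|^2=2n\le\Gamma$. Since $h|k|^s\le1$, the $C^s$ norm is bounded by a constant $L_0$.

Let $\alpha_i,\beta_i$ be the two adaptive weights of joint $i$. They start at zero and satisfy
$$\dot\alpha_i+\mu\alpha_i=-\Gamma H_i(\chi)(1-\psi)r_i,\qquad \dot\beta_i+\mu\beta_i=-\Gamma H_i(\chi)\psi\, r_i .\tag{13}$$
By Lemma 1 they are bounded and have derivatives $O(z)$. With $u_i(t)=H_i(X(\omega t))$ and $\psi_0(t)=h\cos\nu t$,
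$$|\psi(\chi)-\psi_0|\lesssim\gamma z,\qquad F_i(t,\omega t)=u_i\big[\alpha_i-1+\psi_0(\beta_i-\alpha_i)\big].\tag{14}$$
Choose $j$ with $u_j\not\equiv0$. We will show that $|\beta_j(t)|\lesssim\gamma$ for all $t<T$.

*Step 2: Weighted integrals.* Fix $t<T$ and write
$$\langle f\rangle=\int_0^te^{-\mu(t-v)}f(v)\,dv,\qquad \|f\|_w=\langle f^2\rangle^{1/2}.$$
Then
$$\|1\|_w\lesssim1/\delta,\qquad \|z\|_w\lesssim1,\qquad |\langle\dot f\rangle|\le3\sup|f|.\tag{15}$$
The first bound uses $\langle1\rangle\le\min\{T,1/\mu\}$. The second follows from (7) on intervals of length $1/\mu$, or directly if $\mu=0$. The third is an integration by parts.

We also need the following estimate. Suppose that $u_i\not\equiv0$, that $|x|\lesssim1$, and that $u_ix=\frac{d}{dv}(Mr)_i+R'$. Then
$$\|x\|_w\lesssim1+\|\dot x\|_w+\|R'\|_w .\tag{16}$$
To see this, multiply the equation by $u_ix$ and use (15) to get
$$\|u_ix\|_w^2\lesssim1+\|x\|_w+\|\dot x\|_w+\|x\|_w\|R'\|_w .$$
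By (F3), there is a length $\ell_0$ such that $\int u_i^2\ge1$ on every interval of that length. On such an interval, $\int x^2\lesssim\int u_i^2x^2+\int\dot x^2$, and the exponential weight varies by a factor of at most $e^{\ell_0}$. Summing over consecutive intervals, with one remainder contributing $O(1)$, gives
$$\|x\|_w^2\lesssim1+\|u_ix\|_w^2+\|\dot x\|_w^2 .$$
The last two displayed inequalities imply (16).

*Step 3: Slow harmonics, $|\nu|\le1$.* Here $h|\nu|\le2\gamma\delta$. Let $x=\alpha_j-1+\psi_0(\beta_j-\alpha_j)$. Since $|\dot x|\lesssim z+h|\nu|$, equations (9) and (14)–(16) give $\|x\|_w\lesssim1$.

Let $\vartheta=\arctan\big(\psi_0/(1-\psi_0)\big)$, so that $|\vartheta|\lesssim h$ and $|\dot\vartheta|\lesssim h|\nu|$. We have
$$\alpha_j\cos\vartheta+\beta_j\sin\vartheta=(1+x)(\cos\vartheta+\sin\vartheta),$$
$$\psi\cos\vartheta-(1-\psi)\sin\vartheta=(\psi-\psi_0)(\cos\vartheta+\sin\vartheta).$$
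By (13), the variable $y=\beta_j\cos\vartheta-\alpha_j\sin\vartheta$ therefore satisfies
$$\dot y+\mu y=-\tfrac{d}{dv}\big(1+\sin\vartheta-\cos\vartheta\big)+O\big(h|\nu||x|+\gamma z^2\big),\qquad y(0)=0 .$$
By (15),
$$|y(t)|\lesssim h+h|\nu|\,\|1\|_w\|x\|_w+\gamma\lesssim\gamma .$$
Since $\cos\vartheta\ge1/\sqrt2$, it follows that $|\beta_j(t)|\lesssim\gamma$.

*Step 4: Fast harmonics, $|\nu|>1$.* Here $h/|\nu|\le2\gamma\delta$. Let $f$ be $u_j$ times the $j$th column of $M(q_0)^{-1}$. Both $f$ and $\dot f$ are bounded, and
$$H_j(\chi)\psi\, r_j=h\cos(\nu v)\,f^TMr+O(\gamma z^2).$$
By (9), $\frac{d}{dv}(f^TMr)=f^TF(v,\omega v)+O(z)$. Solve (13) and integrate by parts. Since $(h/|\nu|)\langle z\rangle\lesssim\gamma$, we obtain
$$\beta_j(t)=\frac{\Gamma h}{\nu}\big\langle f^TF\sin\nu v\big\rangle+O(\gamma).\tag{17}$$
By (14),
$$f^TF\sin\nu v=\sum_if_iu_i(\alpha_i-1)\sin\nu v+\frac h2\sum_if_iu_i(\beta_i-\alpha_i)\sin2\nu v .$$
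Only indices with $u_i\not\equiv0$ contribute. For these, (16) with $x=\alpha_i-1$ and $R'=O(z+h)$ gives $\|\alpha_i-1\|_w\lesssim1+h/\delta$. A second integration by parts in both sums now yields
$$\big|\langle f^TF\sin\nu v\rangle\big|\lesssim\frac1{|\nu|}\Big(\frac1\delta+\frac h{\delta^2}\Big).$$
Substituting into (17) gives $|\beta_j(t)|\lesssim\gamma+h/(\nu^2\delta)+h^2/(\nu^2\delta^2)\lesssim\gamma$.

*Step 5: The stored error.* Fix $\gamma$ so small that $|\beta_j(t)|\le\frac12$ for all $t<T$. The same bound holds on the closed convex hull. For weights $(\alpha,\beta)$ at joint $j$, the model error is, up to sign,
$$H_j(X(\theta))\,(A+A'\cos k\cdot\theta),\qquad A=\alpha-1,\quad A'=h(\beta-\alpha).$$
There is $m_0>0$ such that $|H_j\circ X|\ge m_0$ on a set of measure at least $2m_0$. The function $\cos k\cdot\theta$ has the same arcsine distribution for every $k\ne0$. Hence there is $c'>0$, independent of $k,A,A'$, such that $|A+A'\cos k\cdot\theta|\ge c'(|A|+|A'|)$ outside a set of measure $m_0$. Consequently
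$$\mathcal E(W)\gtrsim|\alpha-1|+h|\beta-\alpha|\ge h|1-\beta|\ge h/2.\qquad\blacksquare$$

**Corollary 1.** Under the hypotheses of Theorem 2, fix $L\ge L_0$. The supremum of $\mathcal E(\bar W_{[0,T]})$ over admissible networks with this bound $L$ is $\asymp\Phi_s(\delta)$, with constants independent of $\mu$ and $T$. As $\delta\to0$:

(i) For a periodic leader, $\Phi_s(\delta)\asymp\delta^{s/(s+1)}$.

(ii) For $d\ge2$, always $\Phi_s(\delta)\gtrsim\delta^{s/(s+d-1)}$. If the leader is Diophantine with exponent $\kappa$, then $\Phi_s(\delta)\lesssim\delta^{s/(s+\kappa)}$.

(iii) For a non-Diophantine leader, $\Phi_s(\delta)$ is not $O(\delta^{c})$ for any $c>0$.

**Proof.** The first claim combines Theorems 1 and 2. Part (i) and the upper bound in (ii) follow by balancing the two terms in (3). For the lower bound in (ii), Dirichlet's theorem gives, for each $J$, some $0<|k|\le J$ with $|k\cdot\omega|\lesssim J^{1-d}$. Take $J\asymp\delta^{-1/(s+d-1)}$. For (iii), every $m$ admits infinitely many $k$ with $Z_k\ge|k|^m$. At $\delta=|k|^{-s-m}$ we then have $\Phi_s(\delta)\ge\delta^{s/(s+m)}$. $\blacksquare$

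**Remark 1.** The number $Z_k$ has a mechanical interpretation. For a scalar mass $m$ with a constant unit regressor and no leakage, the closed-loop impedance at frequency $\nu$ is $K+\mathrm i(m\nu-\Gamma/\nu)$. Its modulus is comparable to $|\nu|+1/|\nu|$. Inertia absorbs fast model errors, and integral action absorbs slow ones. Both kinds produce little tracking error, so both are learned slowly.

### D. Gaussian Networks: A Diophantine Dichotomy

Let $\Omega^+$ be the ball obtained by increasing the radius of $\Omega$ by one. Use the network (1) with the tuning
$$\Gamma=\eta^{-a},\qquad \sigma=\eta^{a+p},\qquad a\ge2,\quad p>0 .\tag{18}$$
Thus $\mu=\eta^p$, while $K$ and $\lambda$ stay fixed. Constants may now depend on $a$ and $p$.

**Theorem 3.** Let Assumptions 1–3 hold, and consider (5) with (1) and (18) for sufficiently small $\eta$.

(i) For every leader, all signals are bounded and $\limsup_{t\to\infty}(|e|+|\dot e|)\lesssim\eta^{a/2}$.

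(ii) If the leader is Diophantine with exponent $\kappa$, then every interval with $|I|\ge\eta^{-p}$ satisfies
$$\sup_{\mathbb T^d}\big|(H-S\bar W_I)\circ X\big|\lesssim\eta^{\frac{p}{(1+\kappa)(d+2)}-(a+4n+2)} .$$
For large $p$, this tends to zero with $\eta$.

(iii) Suppose that the leader is not Diophantine and $H\circ X\not\equiv0$. For every $a$ and $p$ there is a sequence of widths $\eta\to0$, with times $t_\eta$ and $T_\eta$, such that every interval $I\subset[t_\eta,\infty)$ satisfies
$$\mathcal E(\bar W_I)\ge\tfrac12\|H\circ X\| .$$
If also $|I|\ge T_\eta$, then $\|(S\bar W_I)\circ X\|\lesssim\eta^{1/8}$.

**Proof.** We first construct ideal weights by Gaussian quasi-interpolation, following the ideas of [17], [18]. Let $f$ be smooth, supported in $\Omega^+$, and equal to $H$ on $\Omega$. Fix an integer $m$ with $4m>a+p+D$ and $2m>D$, and put
$$f_\eta=\sum_{l<m}\frac1{l!}\Big(-\frac{\eta^2}4\Delta\Big)^lf,\qquad \mathcal G_\eta(y)=(\pi\eta^2)^{-D/2}e^{-|y|^2/\eta^2}.$$
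Take Fourier transforms and use $0\le1-e^{-x}\sum_{l<m}x^l/l!\le x^m$ for $x\ge0$. This gives $\sup|f-\mathcal G_\eta*f_\eta|\lesssim\eta^{2m}$.

The derivatives of order $2m$ of $y\mapsto f_\eta(y)\mathcal G_\eta(\chi-y)$ have $L^1$ norm $O(\eta^{-2m})$. By Poisson summation, replacing the convolution by its Riemann sum on $\eta^2\mathbb Z^D$ adds an error $O(\eta^{2m})$. The weights $w_\xi^*=\pi^{-D/2}\eta^Df_\eta(\xi)$ therefore satisfy, for small $\eta$,
$$|w^*_\xi|\lesssim\eta^D,\qquad |W^*|\lesssim1,\qquad \varepsilon^2\le\sigma\eta^D .\tag{19}$$

Summing over the lattice gives $\sum_\xi s_\xi\lesssim\eta^{-D}$ and, for $s=1$, $L\lesssim\eta^{-D/2-1}$. The network is thus admissible with
$$G\lesssim\eta^{-(a+4n+2)} .\tag{20}$$

(i) Boundedness follows from Lemma 1. By (11),
$$\limsup_{t\to\infty}V\lesssim\big(\varepsilon^2/\sigma+|W^*|^2\big)/\Gamma .\tag{21}$$
With (19), this gives $\limsup|r|\lesssim\eta^{a/2}$. Equation (4) gives the same bound for $|e|$, $|\dot e|$ and $|\chi-X(\omega t)|$.

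(ii) The function $(H-S\bar W_I)\circ X$ has supremum $A\lesssim G$ and Lipschitz constant $\lesssim G$. Its modulus is at least $A/2$ on a ball of radius $\gtrsim A/G$. Hence $\mathcal E(\bar W_I)^2\gtrsim A^2(A/G)^d$. Theorem 1 now gives
$$A\lesssim G\,\Phi_1(\delta)^{2/(d+2)} .$$
Insert (20), $\delta\lesssim\eta^{p/2}$ and $\Phi_1(\delta)\lesssim\delta^{1/(1+\kappa)}$.

(iii) There are arbitrarily large $k$ such that $\nu=k\cdot\omega$ satisfies $0<|\nu|\le|k|^{-2(p+2)}$. For such a $k$, set
$$\eta=|k|^{-2},\qquad \rho=\eta^{1-1/(4D+4)},\qquad t_*=\frac1{\mu\eta},\qquad T_\eta=\frac1{|\nu|}.$$
Then $|\nu|t_*\le\eta$. Call a quantity *negligible* if it is $O(\eta^l)$ for every $l$.

*Size of the weights.* By part (i), eventually $|\chi-X(\omega t)|\le\rho$. Obtain $W^\circ$ from $W^*$ by setting to zero the weights of all centers farther than $2\rho$ from $X(\mathbb T^d)$. At most $O(\rho^{D-d}\eta^{-2D})$ centers remain, so $|W^\circ|^2\lesssim\rho^{D-d}$.

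The removed neurons have negligible output within distance $\rho$ of $X(\mathbb T^d)$. The derivation of (11) uses the approximation error only along the trajectory, so (21) also holds with $W^\circ$ in place of $W^*$. It follows that there is a time $t_1$ after which
$$|\chi-X(\omega t)|\le\rho,\qquad |\hat W(t)|^2\lesssim\rho^{D-d}.\tag{22}$$
Put $t_\eta=t_1+t_*$.

*Active centers.* Call $\xi$ *active* at time $t$ if $|X(\omega v)-\xi|\le2\rho$ for some $v\in[t-t_*,t]$. The update law gives
$$\hat w_\xi(t)=-\Gamma\int_0^te^{-\mu(t-v)}s_\xi(\chi(v))\,r(v)\,dv .$$
If $t\ge t_\eta$ and $\xi$ is inactive, then
$$|\hat w_\xi(t)|\lesssim\frac\Gamma\mu\big(e^{-\rho^2/\eta^2}+e^{-1/\eta}\big),$$
which is negligible.

Since $X$ is an embedding, the set $\{\theta:|X(\theta)-\xi|\le2\rho\}$ has diameter $O(\rho)$. Thus $\xi$ can be active only when $\nu t$ lies, modulo $2\pi$, in a fixed arc of length $O(|k|\rho+|\nu|t_*)=O(|k|\rho)$.

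*Long intervals.* If $|I|\ge1/|\nu|$, each center is active during a fraction $O(|k|\rho)$ of $I$. Apply Cauchy–Schwarz to each averaged weight, sum over the centers, and use (22). The negligible terms are absorbed, and
$$|\bar W_I|^2\lesssim|k|\rho\cdot\rho^{D-d}.$$
The embedding property also gives $\int s_\xi\circ X\lesssim\eta^d$ for every $\xi$. Hence, for every $W$,
$$\|(SW)\circ X\|^2\le\Big(\sup\sum_\xi s_\xi\Big)\sum_\xi|w_\xi|^2\int s_\xi\circ X\lesssim\eta^{d-D}|W|^2 .$$
Together these bounds give
$$\|(S\bar W_I)\circ X\|^2\lesssim\eta^{1/2}(\rho/\eta)^{D+1}=\eta^{1/4}.$$
This proves both claims for long intervals.

*Short intervals.* If $|I|<1/|\nu|$, the phases $\nu v$ with $v\in I-[0,t_*]$ lie in an arc of length $1+\eta$. Let $\mathcal A$ be the concentric arc of length $2$. If $k\cdot\theta\notin\mathcal A$, then $|X(\theta)-X(\omega v)|\gtrsim1/|k|$ for all these $v$, and this exceeds $3\rho$ for small $\eta$.

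Every center that is active during $I$ is then at distance at least $\rho$ from $X(\theta)$. The stored output at $X(\theta)$ is therefore negligible. By uniform continuity of $H\circ X$, as $|k|\to\infty$,
$$\int_{k\cdot\theta\notin\mathcal A}|H\circ X|^2\longrightarrow\Big(1-\frac1\pi\Big)\|H\circ X\|^2$$
uniformly in the position of $\mathcal A$. Since $1-1/\pi>1/4$, the claim follows. $\blacksquare$

**Remark 2.** In (1), the $m$th finite difference of $m+1$ adjacent neurons is $O(\eta^m)$ everywhere. The excitation level per unit time is therefore smaller than every power of $\eta$, even among the neurons near the orbit. Part (ii) nevertheless gives learning in time polynomial in $1/\eta$. Part (iii) is consistent with the classical estimate for a fixed network. It shows that recurrence, together with vanishing approximation error, leakage and tracking error, does not imply accurate learning as the network is refined.

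### E. A Storage Rule for All Leaders

Keep the controller (5), and replace the average (6) by
$$\check W_I\in\arg\min_{|W|^2\le\Gamma}\int_I\big|S(\chi(t))\big(W-\hat W(t)\big)\big|^2dt .\tag{23}$$
This requires only the running integrals of $S^TS$ and $S^TS\hat W$. Similar memory matrices appear in [7]. Here they need not be invertible, and they are not fed back into the controller.

**Theorem 4.** Under Assumptions 1–3, every admissible network satisfies
$$\limsup_{|I|\to\infty}\mathcal E(\check W_I)\lesssim G\,\mu^{s/(2s+2)} .$$
For the Gaussian tuning (18) with $p>4(a+4n+2)$, this limit superior tends to zero with $\eta$, whether or not the leader is Diophantine.

**Proof.** Let $\|\cdot\|_I$ denote the root-mean-square norm on $I$, and let $\delta=\sqrt{\mu+1/|I|}$. We may assume $\delta\le1$, since $\mathcal E(\check W_I)\lesssim G$ always holds.

Choose $\varphi\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,s-1$. For $0<\ell\le1$, Taylor's formula and (8) give
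$$F(t,\omega t)=\int_0^1\varphi(v)\,F\big(t+\ell v,\omega(t+\ell v)\big)\,dv+O\Big(G\ell^s+G\int_t^{t+\ell}z\Big).$$
Insert (9), integrate by parts, and use (7). This gives $\|F(t,\omega t)\|_I\lesssim G(\ell^s+\delta/\ell)$.

Take $\ell=\delta^{1/(s+1)}$. For weights of norm $O(\sqrt\Gamma)$, exchanging the inputs $X(\omega t)$ and $\chi(t)$ changes the output by $O(G\delta)$ in $\|\cdot\|_I$. Hence
$$\|S(\chi)\tilde W\|_I\lesssim G\delta^{s/(s+1)} .$$
Since $W^*$ is feasible in (23), we have $\|S(\chi)(\check W_I-W^*)\|_I\le2\|S(\chi)\tilde W\|_I$. Exchanging the inputs again and adding $\varepsilon\le\delta$ gives
$$\|(H-S\check W_I)(X(\omega t))\|_I\lesssim G\delta^{s/(s+1)} .$$

The functions $|(H-SW)\circ X|^2$ with $|W|^2\le\Gamma$ form a compact subset of $C(\mathbb T^d)$, so (F3) yields the first claim. The second follows from (20) with $s=1$. $\blacksquare$

## IV. EXAMPLE

The following example is analytical. Consider a unit point mass in the plane, so that $M=I$, $C=0$ and $g=0$. Let the leader be
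$$q_0(t)=0.8\,\operatorname{col}(\sin t,\ \cos wt).$$

For $w=1$, this is the leader simulated in [1]. It is periodic, so the worst-case stored error at fixed gain is of order $(\mu+1/T)^{s/(2s+2)}$. The order is the same for $w=\sqrt2$, where $d=2$ and $\kappa=1$. Theorem 3(ii) applies in both cases.

For a slightly detuned leader, take $w=1+\nu$ with irrational $\nu\in(0,1)$, and keep $b$ fixed. Apply the proof of Theorem 2 with $k=(-1,1)$ and $j=1$. Its constants are uniform in $\nu$, because $H_1\circ X=-0.8\sin\theta_1$ and both $A_0$ and $Y$ range over compact families. The worst-case error is therefore at least $c\min\{1,\delta/\nu\}$. Guaranteeing a small error requires $T\gg\nu^{-2}$ and $\mu\ll\nu^2$, although the beat period is only $2\pi/\nu$.

For the Liouville number $w=1+\sum_{l\ge1}10^{-l!}$, Theorem 3(iii) applies. For every tuning (18), there is a sequence of Gaussian networks whose ultimate tracking errors tend to zero and whose long-run averaged models tend to the zero function on the orbit, in $L^2$. With $p$ large, rule (23) recovers the required torque from the same closed-loop runs.

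## V. CONCLUSION

For admissible networks of fixed smoothness and gain, and a nonzero required torque, the worst-case error of the model stored by deterministic learning is of order $\Phi_s(\sqrt{\Gamma\sigma+1/T})$. This holds for unknown mass matrices and every positive feedback gain, and no excitation level enters the bound. For the Gaussian family (1), (18), weight averaging can learn the dynamics along the orbit exactly when the leader is Diophantine. A least-squares storage rule works for every leader in the long run.

The dependence on the effective gain and the exponents in Theorem 3 are not claimed to be optimal. The results concern model accuracy on the leader's orbit. Stability of the loop when the stored network is reused as state feedback is a separate question and is not treated here.
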